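# Group Recommendation Bandits: Tight Small-Gap Regret for Every Family of Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender serves a persistent group of $d$ users. Their attendance and influence follow a sequence of weight vectors, fixed in advance, from a finite family $\mathcal X$. Existing regret bounds for this problem charge a term for every user. We give a policy that is not told $\mathcal X$ and has regret $O(\nu\ln(2/\delta)\ln T/\delta)$ per genre. Here $\delta$ is the gap per unit of weight, and $\nu$ measures how much weight newcomers can carry. The bound has no other dependence on $d$. For gaps at most $d^{-3}/20$, we determine the optimal worst-case coefficient of $\ln T$ up to absolute constants, for every $\mathcal X$ and every dependence graph among the users' ratings. The same policy attains it.

**Keywords:** Group Recommendation, Multi-armed Bandits, Semi-bandit Feedback

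## 1 Introduction

A film club may have hundreds of members and still be easy to please. If nearly everyone attends every screening, a single evening teaches the organizer something about all of them. If members come one at a time, each must be learned separately. The cost of learning should therefore depend on who can attend together, and on how much each opinion counts.

Bento, Ioannidis, Muthukrishnan and Yan [1] cast such recommendations as a multi-armed bandit (MAB) problem. For weights of total at most $M_1$ and a genre with gap $\Delta$, their regret bound has leading term $8dM_1^3\ln T/\Delta^2$. Later work on semi-bandits [3–7] reduces the dependence on the gap to $1/\Delta$, but still pays for every user. Its lower bounds show that this is necessary for some families of weights. We ask what is necessary for a given family.

We make three contributions, all for weight sequences fixed in advance. First, we design a policy, *Group-LE*, whose finite-time regret depends on an explicit quantity, the *novelty* of the family, in place of $d$. Second, we show that a truncated form of the novelty is necessary for every family, at every gap up to $1/8$. A logarithmic factor and a constant in the truncation level separate these two bounds. Third, for gaps at most $d^{-3}/20$, we prove upper and lower bounds that match up to absolute constants, again for every family.

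## 2 Group Multi-armed Bandit

### 2.1 Problem Formulation

We use the model of [1]. The users are $G=\{1,\dots,d\}$, and the genres are $A=\{1,\dots,K\}$ with $K\ge2$. The weight vectors $x(1),x(2),\dots$ lie in a finite set $\mathcal X\subset\mathbb R_+^d\setminus\{0\}$. They are arbitrary but fixed in advance, and $x(t)$ is revealed at the start of session $t$. The set $S(t)$ of users present is the support of $x(t)$.

Genre $a$ has an unknown rating law $P_a$ on $[0,1]^d$, with mean $\theta_a$ and covariance $\Sigma_a$. When genre $a(t)$ is recommended, a fresh vector $r(t)\sim P_{a(t)}$ is drawn and its coordinates in $S(t)$ are observed. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_a\langle x(t),\theta_a\rangle-\langle x(t),\theta_{a(t)}\rangle\Big).$$

Let $M_1=\max_{x\in\mathcal X}\|x\|_1$ and $M_+=\sum_u\max_{x\in\mathcal X}x_u$, so that $M_1\le M_+\le dM_1$.

**Gaps.** The *relative gap* of $a$ under $x$ is $\max_b\langle x,\theta_b-\theta_a\rangle/\|x\|_1$. Let $\delta_a$ be its smallest positive value over $\mathcal X$. Sums over $a$ omit genres that are never suboptimal. The gap $\Delta^a_{\min}$ of [1] is defined in the same way without dividing by $\|x\|_1$. Hence $\delta_a\ge\Delta^a_{\min}/M_1$, with equality if all vectors have the same total weight.

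**Dependence.** A law *respects* a graph $H$ on $G$ if any two disjoint sets of users with no edge between them have independent ratings. Every law respects the complete graph, which is the setting of [1].

**Lists.** A *list* is a finite sequence $x_1,\dots,x_L$ in $\mathcal X$, with repetitions allowed. Entry $i$ has support $S_i$, weight $c_i=\|x_i\|_1$ and normalization $p_i=x_i/c_i$. The weight of the list is $W=\sum_ic_i$. We write $n_u(i)=|\{j\le i:u\in S_j\}|$ and $p[F]=\sum_{u\in F}p_u$.

**Novelty.** The newcomers of entry $i$ are $F_i=S_i\setminus\bigcup_{j<i}S_j$, and their share of its weight is $f_i=p_i[F_i]$. For $\eta\in[0,1]$, define
$$\nu_\eta=\max_{\text{lists}}\sum_{i:\,f_i\ge\eta}c_if_i^2,\qquad \nu=\nu_0 .$$

**Variance index.** For a positive definite matrix $\Gamma$, let $J_S$ be $(\Gamma_{SS})^{-1}$ padded with zeros, and let $V_i=\sum_{j\le i}J_{S_j}$. Define
$$v_i(\Gamma)=p_i^\top V_i^+p_i=\min\Big\{\sum_{j\le i}w_j^\top\Gamma w_j:\ \operatorname{supp}w_j\subseteq S_j,\ \sum_{j\le i}w_j=p_i\Big\},\tag{1}$$
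where $V_i^+$ is the pseudoinverse. The equality is the Gauss–Markov theorem, and the minimum is attained at $w_j=J_{S_j}V_i^+p_i$. Thus $v_i$ is the least variance of a linear unbiased estimate of $\langle p_i,\theta\rangle$ from the first $i$ sessions, when ratings have covariance $\Gamma$. Put
$$\kappa_H=\sup_\Gamma\ \sup_{\text{lists}}\ W\min_iv_i(\Gamma).$$
Here $\Gamma$ ranges over positive definite matrices with unit diagonal whose off-diagonal entries vanish outside the edges of $H$. We write $\kappa$ for the complete graph. Lemma 2 shows that $\nu\le\kappa\le19\,\nu\ln(2d)$.

### 2.2 Group-LE

**Algorithm 1** Group-LE (layered elimination)

```
D[a,ℓ] ← ∅ for every genre a and level ℓ
for t = 1 to T do
  observe x(t);  p ← x(t)/‖x(t)‖₁;  B ← A
  for each level ℓ, in order, do
    if some a ∈ B is not ready at level ℓ then
      recommend the first such a
      add this session and its ratings to D[a,ℓ]
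      go to the next session
    else if ℓ ≠ * then
      remove from B every genre whose estimate is more
      than 2ε_ℓ below the largest estimate in B
  end for
  recommend the first a ∈ B and discard the ratings
end for
```

Set $\beta=4\ln T$. The levels are $\ell=1,\dots,\lceil\log_2T\rceil$, with accuracies $\varepsilon_\ell=2^{-\ell}$. A level is *coarse* if $\varepsilon_\ell\ge d^{-2}/2$, and *fine* otherwise. A *calibration* level $*$ is inserted before the first fine level, if there is one. Each genre has a separate store $D_{a,\ell}$ at each level, a device due to Auer [2]. We now define readiness and the estimate $\hat\mu$ for a fixed genre $a$.

**Coarse levels.** Let $n_u$ count the sessions in $D_{a,\ell}$ attended by $u$, and let $\tilde n_u=\max\{n_u+1,\beta\}$. Put
$$q=\sum_{u,u'}\frac{p_up_{u'}}{\max\{\tilde n_u,\tilde n_{u'}\}},\qquad \hat\mu=\sum_{s\in D_{a,\ell}}\ \sum_{u\in S(s)}\frac{p_u\,r_u(s)}{\tilde n_u}.$$
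The genre is ready if $4\beta q\le\varepsilon_\ell^2$.

**Calibration.** The genre is ready if every pair $u,u'\in S(t)$, including $u=u'$, has attended at least $n_0=\lceil18d^2\beta\rceil$ sessions of $D_{a,*}$ together. Let $\hat m_{uu'}$ be the average of $r_ur_{u'}$ over the first $n_0$ such sessions. Let $\hat\theta_u$ be the average of $r_u$ over the first $n_0$ sessions attended by $u$, and zero until these exist.

For a set $S$ whose pairs are all calibrated, put $\hat\Gamma_S=I+[\hat m_{uu'}-\hat\theta_u\hat\theta_{u'}]_{u,u'\in S}$. Replace this matrix by $I$ unless $\hat\Gamma_S\succeq I/2$. Let $\hat J_S$ be its inverse, padded with zeros.

**Fine levels.** With $\rho=d\beta$, put
$$\hat V=\rho I+\sum_{s\in D_{a,\ell}}\hat J_{S(s)},\qquad z=\hat V^{-1}p,\qquad \hat\mu=\rho\langle z,\hat\theta\rangle+\sum_{s\in D_{a,\ell}}\langle\hat J_{S(s)}z,\,r(s)\rangle .$$
The genre is ready if $9\beta\,p^\top\hat V^{-1}p\le\varepsilon_\ell^2$.

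The policy uses polynomially many arithmetic operations. It needs no knowledge of $\mathcal X$, $H$, $M_1$ or the gaps.

### 2.3 An Upper Bound

**THEOREM 1.** *There is an absolute constant $C$ with the following property. For every finite $\mathcal X$, every graph $H$ respected by the rating laws, every fixed weight sequence and every $T\ge K$, Group-LE satisfies*
$$R(T)\le C\sum_a\frac{\Lambda_a}{\delta_a}\ln T,$$
*where*
$$\Lambda_a=\min\Big\{\ \nu_{\delta_a/64}\,\ln\big(2\min\{d,1/\delta_a\}\big),\quad M_+,\quad(1+d^3\delta_a)\,\kappa_H\ \Big\}.$$

Since the policy is not told $\mathcal X$, one may take $\mathcal X$ to be the set of vectors that actually occur. If $T$ is unknown, restarting with horizons $K,K^2,K^4,\dots$ multiplies the bound by at most four.

Theorem 1 of [1] bounds the regret of Group-UCB by $\sum_a8dM_1^3\ln T/(\Delta^a_{\min})^2+4KdM_1$. The middle term of $\Lambda_a$ already improves its order, since $M_+/\delta_a\le dM_1^2/\Delta^a_{\min}$. We regard that rate as known. For groups of $m$ users with unit weights, it is the $O(dm\ln T/\Delta)$ rate of [3, 4], stated there for fixed action sets. The bounds of [5–7] refine it using covariances, which [6, 7] learn online, and [5] suggests weighted least squares as a further direction. In our model these bounds all remain sums over users.

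The first and third terms of $\Lambda_a$ are our contribution. Section 4 gives families on which $\nu$ is bounded while $M_+$ grows polynomially in $d$.

### 2.4 A Lower Bound

Call a policy *consistent for $H$* if, for all laws respecting $H$ and all $\alpha>0$, its largest regret over weight sequences is $o(T^\alpha)$. The policy may know $T$, $\mathcal X$, $H$ and even the whole weight sequence.

**THEOREM 2.** *Fix a finite $\mathcal X$ and numbers $\delta_2,\dots,\delta_K\in(0,\delta]$. In each case below, there are laws with means $\theta_{u,1}=1/2$ and $\theta_{u,a}=1/2-\delta_a$ for $a\ge2$, and a weight sequence for each horizon, for which the stated bound holds.*

*(a) If $\delta\le1/8$, every policy consistent for the complete graph has*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\nu_{8\delta}}{22}\sum_{a\ge2}\frac1{\delta_a}.$$

*(b) If $\delta\le d^{-3/2}/20$ and $H$ is any graph, the laws respect $H$, and every policy consistent for $H$ has*
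$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\kappa_H}{576}\sum_{a\ge2}\frac1{\delta_a}.$$

When all gaps are at most $d^{-3}/20$, the two theorems match. The optimal coefficient of $\ln T$, in the worst case over weight sequences and laws with those gaps, is then
$$\Theta\Big(\kappa_H\sum_a1/\delta_a\Big)$$
for every $\mathcal X$ and $H$, with absolute constants.

The lower bounds of [3, 5–7] use specially chosen action sets. Hao et al. [8] find instance-optimal constants for linear bandits, but with i.i.d. contexts and scalar feedback. Our index $\kappa_H$ is in the spirit of the eluder dimension [9]. Foster et al. [10] show, again for scalar feedback, that a weak version of that dimension is necessary under adversarial contexts. Novelty is a weighted relative of the maximum acyclic subgraph number used for graph feedback in [11, 12].

## 3 Analysis

### 3.1 Comparing the Indices

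For a list and a real $b\ge1$, define
$$q_i(b)=\sum_{u,u'\in S_i}\frac{p_{i,u}\,p_{i,u'}}{\max\{n_u(i),n_{u'}(i),b\}},\qquad \bar\kappa=\sup_{\text{lists}}W\min_iq_i(1).$$
The following inequality is what removes the dependence on $d$.

**LEMMA 1.** *For every list, all $1\le b\le b'$ and all $\eta\in[0,1]$,*
$$\sum_ic_iq_i(b)\le8\nu_\eta\ln\frac{b'}b+\Big(\frac{2\eta^2}b+\frac1{b'}\Big)W.$$

*Proof.* Fix $h\ge1$ and let $U_i(h)=\{u\in S_i:n_u(i)\le h\}$. Keep each entry independently with probability $1/(4h)$. Let $F_i'$ be the set of users in $S_i$ who belong to no earlier kept entry.

Any two users of $U_i(h)$ occur, between them, in fewer than $2h$ earlier entries. Both therefore lie in $F_i'$ with probability at least $1/2$, and so $\mathbb E\,p_i[F_i']^2\ge p_i[U_i(h)]^2/2$. Moreover, $F_i'$ is independent of whether $i$ is kept. Apply the definition of $\nu_\eta$ to the kept entries, using $f^2\mathbf 1\{f\ge\eta\}\ge f^2-\eta^2$, and take expectations:
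$$\nu_\eta\ge\frac1{4h}\sum_ic_i\Big(\tfrac12p_i[U_i(h)]^2-\eta^2\Big).$$
Hence $\sum_ic_ip_i[U_i(h)]^2\le8h\nu_\eta+2\eta^2W$. The same sum is also at most $W$.

Finally, $q_i(b)=\int_b^\infty p_i[U_i(h)]^2h^{-2}\,dh$. Use the first bound for $h\le b'$ and the second for $h>b'$. ∎

**LEMMA 2.** *For all $\eta\in[0,1]$ and all $H$, we have $M_1\le\nu_\eta\le\nu\le\kappa$, and*
$$\kappa_H\le\kappa\le\bar\kappa\le\min\{19\,\nu\ln(2d),\ 4M_+,\ d\kappa_H\}.$$

*Proof.* Lists of length one give $\nu_\eta\ge M_1$. The inequalities $\nu_\eta\le\nu$ and $\kappa_H\le\kappa$ hold by definition.

*Proof that $\nu\le\kappa$.* Take a list attaining $\nu$, and let $\gamma\in(0,1)$. Let $\Gamma$ have unit diagonal, entries $1-\gamma$ between distinct users of the same $F_i$, and zeros elsewhere. Replace entry $i$ by $\lfloor Nf_i^2\rfloor$ copies.

At any copy of $x_i$, the only entries so far that meet $F_i$ are copies of $x_i$. In (1) we have $w_j^\top\Gamma w_j\ge(1-\gamma)w_j[F_i]^2$ and $\sum_jw_j[F_i]=f_i$. By Cauchy–Schwarz, the minimum in (1) is at least $(1-\gamma)/N$. Thus $\kappa\ge(1-\gamma)\sum_ic_i\lfloor Nf_i^2\rfloor/N$. Let $N\to\infty$ and $\gamma\to0$.

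*Proof that $\kappa\le\bar\kappa$.* In (1), take $w_{j,u}=p_{i,u}/n_u(i)$ for $u\in S_j$. The entries of $\Gamma$ are at most one, and $u,u'$ share at most $\min\{n_u(i),n_{u'}(i)\}$ of the first $i$ entries. Hence $v_i(\Gamma)\le\sum_j\|w_j\|_1^2\le q_i(1)$.

For the remaining bounds, fix a list and let $q=\min_iq_i(1)$, so that $0<q\le1$.

*The bound by novelty.* Apply Lemma 1 with $\eta=0$, $b=\max\{1,1/(dq)\}$ and $b'=2/q$. If $q_i(b)\ne q_i(1)$, then some $u\in S_i$ has $n_u(i)<b$. At most $1/q$ entries have this property, and their weight is at most $M_1/q$. Therefore
$$qW-M_1\le8\nu\ln(2d)+qW/2 .$$
This gives $qW\le2M_1+16\nu\ln(2d)\le19\nu\ln(2d)$.

*The last two bounds.* We have
$$\sqrt{q_i(1)}\le\sum_{u\in S_i}p_{i,u}/\sqrt{n_u(i)}.\tag{2}$$
Let $m_u=\max_{x\in\mathcal X}x_u$. Since $n_u(i)\ge\sum_{j\le i}x_{j,u}/m_u$, comparison with an integral gives $\sum_{i:u\in S_i}x_{i,u}/\sqrt{n_u(i)}\le2(m_u\sum_ix_{i,u})^{1/2}$. Multiply (2) by $c_i$, sum over $i$ and apply Cauchy–Schwarz over $u$. The result is $W\sqrt q\le2\sqrt{M_+W}$, that is, $qW\le4M_+$.

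Also, (2) implies $q_i(1)\le d\sum_{u\in S_i}p_{i,u}^2/n_u(i)=d\,v_i(I)$. The identity matrix is admissible for every $H$, so $\bar\kappa\le d\kappa_H$. ∎

### 3.2 Proof of Theorem 1

We use two standard inequalities for independent centered variables $X_s$. Each fails with probability at most $2e^{-\beta}$.

- *Hoeffding.* If $X_s$ lies in an interval of length $l_s$, then $|\sum_sX_s|\le(\beta\sum_sl_s^2/2)^{1/2}$.
- *Bernstein.* If $|X_s|\le l$ and the variances sum to at most $v$, then $|\sum_sX_s|\le\sqrt{2v\beta}+\frac23l\beta$.

Let $\mathcal E_*$ be the event that every completed calibration average is within $1/(6d)$ of the moment it estimates. Let $\mathcal E$ be the event that $\mathcal E_*$ holds and every estimate $\hat\mu$ used at a level $\ell$ is within $\varepsilon_\ell$ of $\langle p,\theta_a\rangle$.

On $\mathcal E_*$, each estimated covariance has error at most $1/(2d)$, so the error in operator norm is at most $1/2$. Consequently
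$$(\Sigma_a)_{SS}+\tfrac12I\preceq\hat\Gamma_S\preceq(\Sigma_a)_{SS}+\tfrac32I.\tag{3}$$

**LEMMA 3.** *The event $\mathcal E$ has probability at least $1-4/T$.*

*Proof.* Give each level its own independent table of rating vectors, indexed by session and genre. When a session is stored at a level, read its ratings from that level's table. This does not change the law of the process.

Fix a level and condition on the tables of all earlier levels. The passage of a session through the earlier levels uses only their stores. The readiness test at the fixed level uses only the attendance in its stores and, at a fine level, the calibration data. By induction on $t$, the conditioning therefore determines which sessions reach the level, their sets $B$, which sessions are stored there, and all coefficients of the estimates. The stored ratings remain independent draws from their laws.

*Calibration.* Since $\beta/(2n_0)\le(6d)^{-2}$, each average fails with probability at most $2e^{-\beta}$.

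*Coarse levels.* Session $s$ contributes a variable with range $l_s=\sum_{u\in S(s)}p_u/\tilde n_u$. Expanding the square gives $\sum_sl_s^2\le q$. The random error is thus at most $\sqrt{\beta q/2}$, except with probability $2e^{-\beta}$.

Since $0\le\tilde n_u-n_u\le\beta$, the bias is at most $\beta\sum_up_u/\tilde n_u$. Since $\tilde n_u\ge\beta$, we have $(\sum_up_u/\tilde n_u)^2\le q/\beta$, so the bias is at most $\sqrt{\beta q}$. For a ready genre, the total error is at most $2\sqrt{\beta q}\le\varepsilon_\ell$.

*Fine levels.* The conditioning determines $\mathcal E_*$, and we suppose that it holds. Write $w_s=\hat J_{S(s)}z$ and
$$v=p^\top\hat V^{-1}p=\rho\|z\|_2^2+\sum_sz^\top\hat J_{S(s)}z .$$
As $p=\rho z+\sum_sw_s$, the error equals
$$\rho\langle z,\hat\theta-\theta_a\rangle+\sum_s\langle w_s,r(s)-\theta_a\rangle .$$
The vector $z$ is supported on $S(t)\cup\bigcup_sS(s)$, and all these users are calibrated. The first term is therefore at most $\rho\sqrt d\,\|z\|_2/(6d)\le\sqrt{\beta v}/6$ in absolute value.

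By (3), the variances in the sum total at most $\sum_sz^\top\hat J_{S(s)}z\le v$. Each summand is bounded by $\|w_s\|_1\le2\sqrt d\,\|z\|_2\le2\sqrt{v/\beta}$. Except with probability $2e^{-\beta}$, the total error for a ready genre is at most
$$\big(\tfrac16+\sqrt2+\tfrac43\big)\sqrt{\beta v}<3\sqrt{\beta v}\le\varepsilon_\ell .$$

There are at most $TK\lceil\log_2T\rceil\le T^3$ estimates. No calibration average is completed unless $d^2\le T$, so there are at most $2Kd^2\le T^3$ of these. A union bound gives failure probability at most $4T^3e^{-\beta}=4/T$. ∎

**LEMMA 4.** *View the sessions stored in $D_{a,\ell}$ as a list of weight $W$. On $\mathcal E$, the following bounds hold.*

*(i) At a coarse level, $W\le\beta\varepsilon_\ell^{-2}\min\{4\bar\kappa,\ 128\,\nu_{\varepsilon_\ell/8}\ln(4/\varepsilon_\ell)\}$.*

*(ii) At the calibration level, $W\le19d^4\beta M_1$.*

*(iii) At a fine level, $W\le36\beta\kappa_H/\varepsilon_\ell^2$.*

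*Proof.* Write $\varepsilon=\varepsilon_\ell$. A session is stored only when the genre is not ready.

(i) Every entry has $q_i(1)\ge q_i(\beta)>\varepsilon^2/(4\beta)$, which gives the first bound. Lemma 1 with $b=\beta$, $b'=16\beta/\varepsilon^2$ and $\eta=\varepsilon/8$ gives
$$\frac{W\varepsilon^2}{4\beta}\le16\,\nu_{\varepsilon/8}\ln\frac4\varepsilon+\frac{3W\varepsilon^2}{32\beta},$$
and the second bound follows.

(ii) Each stored session increases a pair counter that was below $n_0$. There are thus at most $d^2n_0\le19d^4\beta$ such sessions.

(iii) Let $\Gamma$ have unit diagonal and the off-diagonal entries of $\frac45\Sigma_a$. Rating variances are at most $1/4$, so $\Gamma\succeq\frac45(\Sigma_a+I)$. Hence $\Gamma$ is admissible for $H$. By (3), $\hat\Gamma_S\preceq2\Gamma_{SS}$, and so $\hat J_S\succeq J_S/2$.

Let $\hat V_i$ be the value of $\hat V$ after $i$ entries. Since $\hat J_S\preceq2I\preceq\rho I$, we have $\hat V_{i-1}\succeq\hat V_i/2\succeq V_i/4$. The vector $p_i$ lies in the range of $V_i$, so
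$$\frac{\varepsilon^2}{9\beta}<p_i^\top\hat V_{i-1}^{-1}p_i\le4v_i(\Gamma).$$
The definition of $\kappa_H$ finishes the proof. ∎

We now sum the regret. On $\mathcal E$, an optimal genre is never removed, and every genre surviving level $\ell$ has relative gap at most $4\varepsilon_\ell$. A genre recommended at level $\ell$ therefore has relative gap at most $8\varepsilon_\ell$. This is trivially true for $\ell=1$ as well. At the calibration level and the fine levels, the relative gap is below $4/d^2$.

Sessions that pass all levels cost at most $4M_1$ in total. By Lemma 3, the complement of $\mathcal E$ costs at most $4M_1$ in expectation.

Let $R_a$ be the regret of the stored sessions of genre $a$ on $\mathcal E$, and let $\bar\delta_a=\max\{\delta_a,d^{-2}\}$. Level $\ell$ contributes at most $8\varepsilon_\ell W$, and contributes nothing unless $\varepsilon_\ell\ge\delta_a/8$. Lemma 4 and geometric sums give the following bounds.

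- Contributing coarse levels have $\varepsilon_\ell\ge\bar\delta_a/8$, and cost $O(\beta\bar\kappa/\bar\delta_a)$ in total.
- Calibration costs at most $76d^2\beta M_1$, and nothing unless $\delta_a<4/d^2$. Since $M_1\le\bar\kappa$, this is also $O(\beta\bar\kappa/\bar\delta_a)$.
- Fine levels cost $O(\beta\kappa_H/\delta_a)$ in total.

Thus
$$R_a=O(\beta)\,\big(\bar\kappa/\bar\delta_a+\kappa_H/\delta_a\big).\tag{4}$$
By Lemma 2, $\bar\kappa/\bar\delta_a\le d^3\kappa_H$, which yields the third term of $\Lambda_a$. Also, (4) is $O(\beta\bar\kappa/\delta_a)$, and $\bar\kappa\le4M_+$ yields the second term.

For the first term, put $\eta=\delta_a/64$ and $\lambda=\ln(2\min\{d,1/\delta_a\})$. There are two cases.

If $\delta_a\ge4/d^2$, only coarse levels contribute. They satisfy $\nu_{\varepsilon_\ell/8}\le\nu_\eta$ and $\ln(4/\varepsilon_\ell)\le5\lambda$. The second bound in Lemma 4(i) then gives $R_a=O(\beta\nu_\eta\lambda/\delta_a)$.

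If $\delta_a<4/d^2$, then $\ln(2d)\le3\lambda$. At most $d$ entries of a list have newcomers, so $\nu\le\nu_\eta+d\eta^2M_1\le2\nu_\eta$. Lemma 2 gives $\bar\kappa=O(\nu_\eta\lambda)$, and (4) gives the same bound on $R_a$.

Finally, $\Lambda_a/\delta_a\ge M_1\ln2$ by Lemma 2, so the additive $8M_1$ is absorbed in $C$. If no genre is ever suboptimal, the regret is zero. ∎

### 3.3 Proof of Theorem 2

Given a list of length $L$, its *block sequence* repeats each entry $n=\lfloor T/L\rfloor$ times, in order. Leftover sessions are arbitrary. Let $N_{j,a}$ count the recommendations of $a$ in block $j$. The next lemma is the change-of-measure argument of Lai and Robbins [13].

**LEMMA 5.** *Suppose that $a$ is suboptimal under $x_i$, and becomes uniquely optimal under $x_i$ when $P_a$ is replaced by $P_a'$. If all these laws respect $H$, then every policy consistent for $H$ satisfies, under the original laws,*
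$$\sum_{j\le i}\mathbb E[N_{j,a}]\ \mathrm{KL}\big(P_a|_{S_j}\,\|\,P'_a|_{S_j}\big)\ge(1-o(1))\ln T .$$

*Proof.* By the chain rule, the left side is the divergence $D$ between the two laws of the history up to the end of block $i$. Let $E=\{N_{i,a}>n/2\}$. The regret is $\Omega(T)\,\mathbb P(E)$ in the first instance and $\Omega(T)\,\mathbb P'(E^c)$ in the second. Consistency gives $\mathbb P(E)+\mathbb P'(E^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that this sum is at least $e^{-D}/2$. ∎

**Part (a).** Take the block sequence of a list attaining $\nu_{8\delta}$. For each genre, let all users in $F_i$ give one common Bernoulli rating with the prescribed mean. These ratings are independent across $i$, and any remaining users rate independently.

Fix $a\ge2$ and an entry with $f_i\ge8\delta$. Raise the mean of genre $a$ on $F_i$ by $2\delta_a/f_i$. The new mean lies in $(1/2,3/4]$, and $a$ becomes uniquely optimal under $x_i$.

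Earlier blocks do not meet $F_i$. In block $i$, the Bernoulli bound $\mathrm{kl}(s,s')\le(s-s')^2/(s'(1-s'))$ shows that each observation has divergence at most $22\delta_a^2/f_i^2$. Lemma 5 gives
$$\mathbb E N_{i,a}\ge(1-o(1))\frac{f_i^2\ln T}{22\delta_a^2}.$$
Each such recommendation costs $c_i\delta_a$. Summing over $i$ and $a$ proves (a).

**Part (b).** Choose an admissible $\Gamma$ and a list with $Wv\ge\kappa_H/2$, where $v=\min_iv_i(\Gamma)$. Put $g_i=V_i^+p_i/v_i(\Gamma)$ and $I_{ji}=g_i^\top J_{S_j}g_i\ge0$. Then
$$\langle p_i,g_i\rangle=1,\qquad\sum_{j\le i}I_{ji}=1/v_i(\Gamma)\le1/v.\tag{5}$$

*Pruning the list.* A policy could save regret by exploring heavily at an entry that is informative about many later ones. We remove such entries. Call $j$ *heavy* if $\sum_{i\ge j}c_iI_{ji}>4c_j/v$. By (5), $\sum_j\sum_{i\ge j}c_iI_{ji}\le W/v$, so the heavy entries have weight at most $W/4$.

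Call $i$ *early* if some $u\in S_i$ has $n_u(i)\le W/(2dM_1)$. There are at most $W/(2M_1)$ early entries, and they have weight at most $W/2$. The set $Q$ of entries that are neither heavy nor early thus has weight at least $W/4$. We use the block sequence of $Q$, keeping the indices and the quantities $g_i$, $I_{ji}$ and $n_u(i)$ of the original list.

Since $\Gamma_{uu}=1$, Cauchy–Schwarz gives $g_{i,u}^2\le I_{ji}$ whenever $u\in S_j$. Lemma 2 gives $\kappa_H\ge M_1/d$. Hence, for $i\in Q$ and $u\in S_i$,
$$g_{i,u}^2\le\frac1{v\,n_u(i)}\le\frac{2dM_1}{vW}\le4d^2.\tag{6}$$

*The laws.* Let $Z\sim N(0,\Gamma)$, and let $P^y$ be the law of $(\mathbf 1\{Z_u+y_u>0\})_{u\in G}$. It respects $H$ and has means $\Phi(y_u)$, where $\Phi$ is the standard normal distribution function. By data processing,
$$\mathrm{KL}\big(P^y|_S\,\|\,P^{y'}|_S\big)\le\tfrac12(y-y')^\top J_S\,(y-y').\tag{7}$$
Take $P_1=P^0$. For $a\ge2$, take $P_a=P^{-b\mathbf 1}$, where $b=b_a$ solves $\Phi(-b)=1/2-\delta_a$. Since $\Phi'>1/3$ on $[0,0.15]$, we have $b\le3\delta_a\le0.15\,d^{-3/2}$.

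*The alternatives.* Fix $a\ge2$ and $i\in Q$. Let $P_a'=P^y$ with $y=b(2g_i-\mathbf 1)$. By (5) and (6), $\langle p_i,y\rangle=b$ and $|y_u|\le5db$ on $S_i$. The inequality $|\Phi(s)-\frac12-\Phi'(0)s|\le\Phi'(0)|s|^3/6$ gives
$$\sum_up_{i,u}\Phi(y_u)-\tfrac12\ge\Phi'(0)\Big(b-\frac{125d^3b^3}6\Big)\ge\frac{\Phi'(0)\,b}2>0 .$$
So $a$ becomes uniquely optimal under $x_i$. Lemma 5 and (7) yield
$$2b^2\sum_{j\in Q,\ j\le i}I_{ji}\,\mathbb EN_{j,a}\ge(1-o(1))\ln T .$$

Multiply by $c_i$ and sum over $i\in Q$. No entry of $Q$ is heavy, so
$$\frac{8b^2}v\sum_{j\in Q}c_j\,\mathbb EN_{j,a}\ge(1-o(1))\frac W4\ln T .$$
The regret due to $a$ is at least $\delta_a\sum_{j\in Q}c_j\,\mathbb EN_{j,a}$. With $b\le3\delta_a$ and $Wv\ge\kappa_H/2$, this is at least $(1-o(1))\,\kappa_H\ln T/(576\delta_a)$. The same sequence serves every genre, and summing over $a$ proves (b). ∎

## 4 Evaluation on Example Groups

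We evaluate the bounds analytically on four families, allowing arbitrary dependence among ratings. All weight vectors sum to one, so $\delta_a=\Delta^a_{\min}$.

**Few absentees.** Suppose at most $k$ users miss any session. After the first entry of a list, at most $k$ newcomers remain, so $\nu\le k+1$. The regret per genre is $O((k+1)\ln(2/\delta_a)\ln T/\delta_a)$, whatever the size of the group. By contrast, $M_+\ge d/2$ if each user holds half of the weight in some session.

**Regulars and a guest.** Each session has the same $m-1$ regulars and one of the other users, all with equal weight. Then $\nu=1+(d-m)/m^2$ and $M_+=d/m$. For $d=m^2$, we get $\nu<2$ and $M_+=\sqrt d$. The gain over the rate of [3, 4] is thus polynomial in $d$ even with equal weights.

**Disjoint subgroups.** Suppose $\mathcal X$ consists of $k$ vectors with disjoint supports. Then $\nu=M_+=k$ and $k\le\kappa\le4k$. Singletons recover the $\Omega(d)$ dependence noted in [1].

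**A family that needs the logarithm.** Let $d$ be even, $k_0=\lfloor\log_4(d/2)\rfloor$ and $c=2^{k_0+1}$. For $d/2<s\le d$, define
$$x^s=\frac1c\Big(\frac1s\mathbf 1_{\{1,\dots,s\}}+\sum_{k=0}^{k_0}2^ke_{s+1-4^k}\Big),$$
where $e_u$ is the $u$-th unit vector. List these vectors in increasing order of $s$. At $x^s$, user $s+1-4^k$ has appeared at most $4^k$ times. Hence every $v_i(I)$ is at least $(k_0+1)/c^2$, and $\kappa\ge d(k_0+1)/(2c^2)$.

In any list, $x^s$ has newcomers only if $s$ exceeds the largest earlier index $s'$, taken to be zero for the first entry. Their share is at most $(1+2\sqrt{s-s'})/c\le3\sqrt{s-s'}/c$. So $\nu\le9d/c^2$, and $\kappa\ge\nu\log_4(d/2)/18$.

The last two examples show that both ends of $\nu\le\kappa\le19\nu\ln(2d)$ are attained up to constants.

## 5 Conclusion

The cost of learning a persistent group is governed by the weight that newcomers can carry, and can be far below the size of the group. At gaps of at most $d^{-3}/20$, one policy is worst-case optimal up to absolute constants for every family of weights and every dependence graph. Several questions remain. Can the logarithmic factor between our bounds be removed at larger gaps? Do the finite-time bounds survive when attendance reacts to past ratings? What replaces novelty when only the group's total rating is observed?
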